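\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{When Foresight Is Worthless in Minimax Linear Quadratic Control
with Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To measure what the Wasserstein opponent of Kim and Yang would gain from knowing the future samples, their minimax linear-quadratic problem is studied with the stagewise penalty replaced by the Wasserstein distance between laws of whole trajectories.
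Let the plant be stabilizable and observable, and let the nominal disturbances be i.i.d.\ with finite support.
If the disturbance enters through the input channels, the average gain is exactly zero for every sufficiently large penalty.
The same holds for almost every disturbance matrix if the input matrix has larger rank than the nominal covariance.
In both cases, for nonzero covariance, the guaranteed-cost bound of Kim and Yang is the exact minimax cost over every sufficiently small trajectory ball.
An optimal policy combines Riccati feedback, a nearest-sample decoder, and a filter of the same order as the plant.
For any penalty with an admissible stabilizing Riccati solution, we define two indices $\alpha$ and $\beta$ and prove that the gain is zero if $\alpha+4\beta\le1$ and positive if $\max\{\alpha,\beta\}>1$.
For nonsingular nominal covariance, we also compute the first-order loss of the best affine policy.
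\end{abstract}

\section{Introduction}

A model of ambiguity in a dynamical system must specify what the opponent knows.
In $H_\infty$-control there is no random input to foresee~\cite{Basar}.
The situation is different in the distributional version of the $H_\infty$-method due to Kim and Yang~\cite{KY}.
At each stage, their opponent displaces a sample drawn from an empirical distribution and pays $\lambda$ times the squared displacement.
A Riccati equation gives the value of this game and an affine optimal policy.
The opponent sees the present and past samples but not the future ones.
We ask how much it would gain from seeing them.

The question connects two lines of work in distributionally robust control.
In the first, ambiguity is specified stage by stage~\cite{Yang,KY,Taskesen} or through causal perturbations~\cite{Lee,Jiang}.
In the second, the Wasserstein distance is taken between laws of whole trajectories, which amounts to giving the opponent foresight.
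Most of the second line restricts the controller to linear or affine policies~\cite{AlTaha,Hajar,Gramlich}, and Hajar et al.~\cite{Hajar} show that the best linear infinite-horizon controller is non-rational.
Nyl\"of et al.~\cite{Nylof} recently proved that affine policies are optimal among all policies in the finite-horizon problem with an elliptical nominal law.
To our knowledge, no published work solves the trajectory problem over all policies for a product of empirical distributions.

In this paper, we give conditions under which the Riccati equation of~\cite{KY} solves the trajectory problem exactly.
They involve two indices.
The first, $\alpha$, is the optimal squared gain in a disturbance decoupling problem.
The second, $\beta$, compares the spread of the samples with their separation.
Foresight is worthless if $\alpha+4\beta\le1$, over finite and infinite horizons.
Over the infinite horizon, it is strictly valuable if either index exceeds one.
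For a stabilizable and observable plant with a fixed i.i.d.\ empirical model, both indices are $O(1/\lambda)$ if the disturbance enters through the input channels.
This covers all plants that satisfy the infinite-horizon assumptions of~\cite{KY} and have an injective disturbance matrix.

Consequently, for small radii, the upper bound of~\cite{KY} for stagewise ambiguity sets is the exact optimal cost for a larger set, the trajectory ball.
If the nominal covariance is nonsingular, the best affine policy misses this cost by an explicit term of first order in the radius.
The phenomenon depends on the nominal distribution being discrete.
Under a smooth positive density, no policy improves on the affine ones to first order in $1/\lambda$.
For $N$ samples from a bounded, compactly supported density on $\R^k$ and a nondegenerate plant, the transition occurs at $\lambda\asymp N^{2/k}$.

Several ingredients are borrowed.
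Completion of squares is standard in dynamic games~\cite{Basar}, and disturbance decoupling comes from geometric control~\cite{Wonham}.
Bounding a clairvoyant player path by path is the idea of information relaxation~\cite{Brown}.
The advantage of decoding a discrete signal goes back to Witsenhausen~\cite{Witsenhausen}.
Zhang, Yang and Gao~\cite{Zhang} solve a static Wasserstein problem by extending an in-sample policy off the data, which is close in spirit to our construction.
Our converse uses Leech's factorization theorem~\cite{Leech}.

\section{Problem Formulations}

We write $\|z\|_M^2:=z^\top Mz$ and call a matrix stable if its spectral radius is less than one.
For distributions with finite second moments, $W_2(\mu,\nu)^2$ is the minimum of $\E\|w-\hat w\|^2$ over all couplings of $w\sim\mu$ and $\hat w\sim\nu$.

\subsection{The Stagewise Wasserstein Penalty}\label{sec:stage}

The system and the running cost are
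\[
x_{t+1}=Ax_t+Bu_t+\Xi w_t,\quad x_0=\bm x,\qquad
C_T:=\sum_{t=0}^{T-1}\big(\|x_t\|_Q^2+\|u_t\|_R^2\big),
\]
where $x_t\in\R^n$, $u_t\in\R^m$, $w_t\in\R^k$, $Q\succeq0$ and $R\succ0$.
Throughout, $\Xi$ has full column rank, so past disturbances can be computed from states and inputs.
Let $\Pi$ be the set of all Borel policies $u_t=\pi_t(w_0,\dots,w_{t-1})$.

The nominal disturbances $\hat w_t\sim\nu_t$ are independent, with means $\bar w_t$ and finite covariance matrices $\Sigma_t$.
We call $\xi_t:=\hat w_t-\bar w_t$ the \emph{sample} at stage $t$ and denote its support by $\Omega_t$.
The main case is an empirical distribution, for which $\Omega_t$ is finite.

In~\cite{KY}, the opponent chooses the conditional law $\mu_t$ of $w_t$ and pays $\lambda W_2(\mu_t,\nu_t)^2$.
The value functions satisfy
\begin{equation}\label{bellman}
V_t(x)=\min_u\Big\{\|x\|_Q^2+\|u\|_R^2+\E\max_w\big[V_{t+1}(Ax+Bu+\Xi w)-\lambda\|w-\hat w_t\|^2\big]\Big\}.
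\end{equation}
We allow any terminal cost $V_T(x)=\|x\|_{P_T}^2+2r_T^\top x$ that is bounded below.
With $\Phi:=BR^{-1}B^\top-\Xi\Xi^\top/\lambda$, the Riccati recursion is
\begin{equation}\label{ric}
P_t=Q+A^\top(I+P_{t+1}\Phi)^{-1}P_{t+1}A,\qquad
r_t=A^\top(I+P_{t+1}\Phi)^{-1}(P_{t+1}\Xi\bar w_t+r_{t+1}).
\end{equation}
Set $M_t:=\Xi^\top P_{t+1}\Xi$, $D_t:=\lambda I-M_t$ and $S_t:=\lambda D_t^{-1}$.

\begin{assumption}\label{a1}
$D_t\succ0$ for $t=0,\dots,T-1$.
\end{assumption}

Under this assumption, \cite[Lemma 1 and Theorem 1]{KY} give the following facts, by a computation that uses only the first two moments of $\nu_t$.
Up to a constant, $V_t(x)=\|x\|_{P_t}^2+2r_t^\top x$ with $P_t\succeq0$.
The minimizer in~\eqref{bellman} is the affine policy $\pi_t^\star(x)=K_tx+L_t$, where $K_t=-R^{-1}B^\top(I+P_{t+1}\Phi)^{-1}P_{t+1}A$.
The maximizer is
\[
w_t^\star(x,u,\xi_t):=\bar w_t+\frac{\ell_t(x,u)}{\lambda}+S_t\xi_t,\qquad
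\ell_t(x,u):=S_t\Xi^\top\big[P_{t+1}(Ax+Bu+\Xi\bar w_t)+r_{t+1}\big].
\]
We call $\ell_t$ the \emph{exposure}, because the part of the maximum that is linear in the sample is $2\xi_t^\top\ell_t$.

\subsection{An Opponent with Foresight}

Now let the opponent choose any law $\mu$ of $(w_0,\dots,w_{T-1})$ with finite second moments.
Define
\[
J_T(\pi,\mu):=\E^{\pi,\mu}[C_T+V_T(x_T)],\qquad
J_T^\lambda(\pi,\mu):=J_T(\pi,\mu)-\lambda W_2(\mu,\nu_0\otimes\dots\otimes\nu_{T-1})^2,
\]
and consider
\begin{equation}\label{problem}
\inf_{\pi\in\Pi}\sup_\mu J_T^\lambda(\pi,\mu).
\end{equation}
A displacement has the same price as before.
However, the coupling is now arbitrary, so $w_t$ may depend on all samples, including future ones.
The controller observes past disturbances and never observes the samples.
We say that \emph{foresight is worthless} if the value of~\eqref{problem} is $V_0(\bm x)$.

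\section{Minimax Linear Quadratic Control with a Trajectory Penalty}

\subsection{Finite-Horizon Case}

For any sequence $\zeta=(\zeta_t)$ in $\R^k$, let $(x^\zeta,u^\zeta,w^\zeta)$ be the trajectory from $\bm x$ with
\[
u_t^\zeta=K_tx_t^\zeta+L_t,\qquad w_t^\zeta=w_t^\star(x_t^\zeta,u_t^\zeta,\zeta_t).
\]
The law $\mu^\star$ of $w^\xi$ is the worst-case law of the stagewise game.
We describe an arbitrary trajectory $(x,u,w)$ by its deviations
\begin{equation}\label{dev}
v_t:=u_t-K_tx_t-L_t,\qquad e_t:=w_t-w_t^\star(x_t,u_t,\zeta_t).
\end{equation}
Let
\begin{gather*}
\Theta_t:=I+\Xi D_t^{-1}\Xi^\top P_{t+1},\qquad \bar A_t:=\Theta_t(A+BK_t)=(I+\Phi P_{t+1})^{-1}A,\\
\bar B_t:=\Theta_tB,\qquad H_t:=R+B^\top P_{t+1}\bar B_t\succ0,
\end{gather*}
and note that $\Xi^\top P_{t+1}\Theta_t=S_t\Xi^\top P_{t+1}$.
By subtraction, $y_t:=x_t-x_t^\zeta$ and $\eta_t:=\ell_t(x_t,u_t)-\ell_t(x_t^\zeta,u_t^\zeta)$ obey
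\begin{equation}\label{err}
y_{t+1}=\bar A_ty_t+\bar B_tv_t+\Xi e_t,\qquad
\eta_t=\Xi^\top P_{t+1}(\bar A_ty_t+\bar B_tv_t),\qquad y_0=0.
\end{equation}
The effect of $\zeta_s$ on a later exposure is given by
\[
G_{t,s}:=\Xi^\top P_{t+1}\bar A_t\cdots\bar A_{s+1}\Xi S_s .
\]
We also put $G_{t,t}:=M_tS_t$ and $f_s(\xi):=\sum_{t=s+1}^{T-1}G_{t,s}^\top\xi_t$.
Finally, define
\begin{align*}
\mathcal L_T&:=C_T+V_T(x_T)-\lambda\sum_{t<T}\|w_t-\bar w_t-\xi_t\|^2,\\
\psi(\xi)&:=V_0(\bm x)+\sum_{t<T}\big[2\xi_t^\top\ell_t(x_t^\xi,u_t^\xi)+\|\xi_t\|_{G_{t,t}}^2-\tr(G_{t,t}\Sigma_t)\big].
\end{align*}
Since $(x_t^\xi,u_t^\xi)$ depends only on earlier samples, $\E\psi(\xi)=V_0(\bm x)$.

\begin{lemma}\label{lem:id}
Suppose that Assumption~\ref{a1} holds.
Let $u,w,\xi,\zeta$ be arbitrary sequences, and let $\delta:=\zeta-\xi$.
\begin{enumerate}[(a)]
\item We have
\[
\mathcal L_T=\psi(\xi)+\sum_{t<T}\big[\|v_t\|_{H_t}^2-\|e_t+S_t\delta_t\|_{D_t}^2+2\xi_t^\top\eta_t+2\delta_t^\top f_t(\xi)\big].
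\]
\item Let $(x',v',e')$ result from another input $u'$ with the same $w$ and $\zeta$. Then
\[
\sum_{t<T}\big[\|v_t-v_t'\|_{H_t}^2-\|e_t-e_t'\|_{D_t}^2\big]=q(u-u')\ge0,
\]
where $q(u-u'):=\sum_{t<T}(\|x_t-x_t'\|_Q^2+\|u_t-u_t'\|_R^2)+\|x_T-x_T'\|_{P_T}^2$.
\item If $w=w^\zeta$, then
\[
\mathcal L_T=\psi(\xi)+q(u-u^\zeta)+\sum_{t<T}\big[2\zeta_t^\top\eta_t+2\delta_t^\top f_t(\xi)-\lambda\|\delta_t\|_{S_t}^2\big].
\]
\end{enumerate}
\end{lemma}

In part (a), foresight acts only through $\xi_t^\top\eta_t$ and $\delta_t^\top f_t(\xi)$.
We attach an index to each term.

A \emph{hedge} is a linear rule $v_t=\sum_{s<t}X_{t,s}e_s$ under which~\eqref{err} gives $\Sigma_t\eta_t=0$ for all $t$ and all $e$.
Its \emph{level} is the least $a\ge0$ such that
\begin{equation}\label{level}
\sum_{t<T}\|v_t\|_{H_t}^2\le a\sum_{t<T}\|e_t\|_{D_t}^2\qquad\text{for all }e.
\end{equation}
Let $\alpha_T$ be the least level of a hedge, with $\alpha_T:=\infty$ if there is none.
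Let $\beta_T$ be the least $b\ge0$ such that
\begin{equation}\label{beta}
2(z-z')^\top f_s(\xi)\le b\lambda\|z-z'\|_{S_s}^2\qquad
\text{for all } s<T,\ z,z'\in\Omega_s,\ \xi\in\textstyle\prod_t\Omega_t,
\end{equation}
again with $\beta_T:=\infty$ if there is none.
Neither index depends on $\bm x$ or on the means $\bar w_t$.

Given a hedge of level at most $1-4\beta_T$, define the policy $\pi^\sharp$ by
\begin{equation}\label{policy}
\begin{gathered}
u_t=K_tx_t+L_t+\sum_{s<t}X_{t,s}e_s,\\
\zeta_t\in\argmin_{z\in\Omega_t}\|w_t-w_t^\star(x_t,u_t,z)\|_{D_t},\qquad
e_t=w_t-w_t^\star(x_t,u_t,\zeta_t),
\end{gathered}
\end{equation}
with ties broken lexicographically.
After each stage, this policy finds the nearest atom of the worst-case distribution of~\cite{KY}.
It then prevents the residual from changing its exposure to future samples.

\begin{theorem}[Optimal policy]\label{thm:fin}
Suppose that Assumption~\ref{a1} holds and $\alpha_T+4\beta_T\le1$. Then
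\[
J_T^\lambda(\pi^\sharp,\mu)\le V_0(\bm x)\le J_T^\lambda(\pi,\mu^\star)\qquad\text{for all }\pi\in\Pi\text{ and all }\mu.
\]
Thus $(\pi^\sharp,\mu^\star)$ is a saddle point of~\eqref{problem}, and foresight is worthless.
\end{theorem}

When the disturbance enters through the input channels, there is an explicit hedge.
The bound on its level involves no sum over the stages.

\begin{proposition}\label{prop:matched}
Suppose that Assumption~\ref{a1} holds, $\Xi=B\Gamma$ for some $\Gamma$, and $M_t\succ0$ for all $t$.
Then $v_t=-\Gamma M_t^{-1}\Xi^\top P_{t+1}(A+BK_t)y_t$ is a hedge of level at most
\[
\frac1\lambda\Big(1+\|\Gamma^\top R\Gamma\|\max_t\|G_{t,t}^{-1}\|\Big)\max_t\|G_{t,t}\|.
\]
\end{proposition}

\subsection{Infinite-Horizon Case}

\begin{assumption}\label{a2}
$\nu_t\equiv\nu$, and $(A,Q^{1/2})$ is observable.
The equation $P=Q+A^\top(I+P\Phi)^{-1}PA$ has a solution $P\succ0$ such that $\lambda I-\Xi^\top P\Xi\succ0$ and $\bar A=(I+\Phi P)^{-1}A$ is stable.
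\end{assumption}

Let $r$ be the fixed point of the second recursion in~\eqref{ric}, and let $h(x):=\|x\|_P^2+2r^\top x$.
With terminal cost $h$, the solution of~\eqref{bellman} is $V_t=h+(T-t)\rho$.
The constant $\rho=\rho(\lambda)$ is the stagewise average cost of~\cite[Propositions 3 and 4]{KY}.
We use this terminal cost in $\mathcal L_T$, drop the time indices, and write $G_j:=\Xi^\top P\bar A^j\Xi S$.

For a law $\mu$ of an infinite sequence of square-integrable disturbances, let $\mu_{[T]}$ be the law of the first $T$ terms. Define
\[
J_\infty^\lambda(\pi,\mu):=\limsup_{T\to\infty}\frac1T\Big(\E^{\pi,\mu}C_T-\lambda W_2(\mu_{[T]},\nu^{\otimes T})^2\Big),\qquad
\bar\rho:=\inf_{\pi\in\Pi}\sup_\mu J_\infty^\lambda(\pi,\mu).
\]

\subsubsection{A Two-Sided Criterion}

A hedge is now a time-invariant rule $v_t=\sum_{s<t}X_{t-s}e_s$ that gives $\Sigma\eta_t\equiv0$.
Its level must satisfy~\eqref{level} for every $T$.
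Let $\alpha$ be the infimum of the levels.
A finite infimum is attained, since the level bounds each $X_j$ and the constraints survive coefficientwise limits.
Let
\begin{equation}\label{betainf}
\beta:=\sup_T\beta_T=\sup_{z\ne z'\in\Omega}\ \frac{2}{\lambda\|z-z'\|_S^2}\sum_{j\ge1}\ \sup_{z''\in\Omega}z''^\top G_j(z-z'),
\end{equation}
with $\beta=0$ if $\Omega$ is a single point.
Each term of the sum is nonnegative because the samples are centered.

\begin{theorem}[Value of foresight]\label{thm:inf}
Suppose that Assumption~\ref{a2} holds.
Then $J_\infty^\lambda(\pi,\mu^\star)\ge\rho$ for every $\pi\in\Pi$, and the following statements hold.
\begin{enumerate}[(a)]
\item If $\alpha+4\beta\le1$, then $\bar\rho=\rho$, and $\pi^\sharp$ is optimal.
\item If $\alpha>1$ or $\beta>1$, then $\bar\rho>\rho$. In fact, a single law $\mu$ satisfies $\inf_{\pi\in\Pi}J_\infty^\lambda(\pi,\mu)>\rho$.
\end{enumerate}
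\end{theorem}

The two cases of (b) correspond to two uses of foresight.
If $\alpha>1$, some forecast is worth more to the opponent than to the controller, so the opponent can act on it openly.
If $\beta>1$, the opponent occasionally passes off one sample as another when the future makes this profitable.
Part (a) says that if both uses fail with a margin, then so does every other.

\subsubsection{Large Penalties}

\begin{assumption}\label{a3}
$\nu_t\equiv\nu$ with $\Sigma\ne0$, $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is observable.
\end{assumption}

At $1/\lambda=0$, the algebraic Riccati equation is the standard one and has a stabilizing solution $P^\infty\succ0$.
Its linearization $X\mapsto X-(\bar A^\infty)^\top X\bar A^\infty$ is invertible.
By the implicit function theorem, Assumption~\ref{a2} holds for large $\lambda$, and $P,r,K,L,\bar A,H,S,\rho$ are smooth in $1/\lambda$ near zero.
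A superscript $\infty$ denotes the limit as $\lambda\to\infty$.
In particular, $S^\infty=I$ and $\rho^\infty$ is the nominal optimal cost.

Let $d:=\rank\Sigma$, let the columns of $E\in\R^{k\times d}$ span the range of $\Sigma$, and let $\Lambda:=E^\top\Xi^\top P^\infty$.

\begin{assumption}\label{a4}
$\rank(\Lambda B)=d$, and there is a matrix $F$ such that $\Lambda(A+BF)=0$ and $A+BF$ is stable.
\end{assumption}

\begin{proposition}\label{prop:generic}
Under Assumption~\ref{a3}, Assumption~\ref{a4} holds
\begin{enumerate}[(a)]
\item whenever $\Xi=B\Gamma$ for some $\Gamma$, and in particular whenever $\Phi\succeq0$ for some $\lambda>0$;
\item for Lebesgue-almost every $\Xi$, if $A,B,Q,R,\nu$ are fixed and $\rank B>d$.
\end{enumerate}
\end{proposition}

The condition $\Phi\succeq0$ is part of~\cite[Assumption 3]{KY}.
For an empirical distribution with $N$ atoms, $d\le\min\{k,N-1\}$.

\begin{theorem}\label{thm:large}
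Suppose that Assumptions~\ref{a3} and~\ref{a4} hold and that $\nu$ has finite support.
Then $\alpha$ and $\beta$ are $O(1/\lambda)$.
For all sufficiently large $\lambda$, we have $\bar\rho(\lambda)=\rho(\lambda)$, and the optimal policy~\eqref{policy} can be taken in the form
\[
u_t=Kx_t^\zeta+L+F_\lambda(x_t-x_t^\zeta)
\]
with a constant matrix $F_\lambda$ and filter state $x_t^\zeta\in\R^n$.
\end{theorem}

Some condition on the plant is needed.
Since $v_0=0$, a hedge must satisfy $\Sigma S\Xi^\top P[A\Xi e_0+B(K\Xi e_0+v_1)]=0$ for every $e_0$.
Hence, if $\rank(\Sigma S\Xi^\top PA\Xi)>\rank B$, then $\alpha=\infty$ and $\bar\rho>\rho$.

\subsubsection{Random Samples}

The index $\beta$ is governed by the closest pair of samples.
This determines how the required penalty grows with the amount of data.

\begin{cor}\label{cor:random}
Let $\nu$ be the empirical distribution of $N$ independent draws from a fixed distribution on $\R^k$ with a bounded density and compact support.
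Suppose that the plant satisfies Assumptions~\ref{a3} and~\ref{a4} with $d=k$ and $E=I$, and that $G_1^\infty$ is nonsingular.
If $\lambda_N\to\infty$, then
\[
\Pr\{\bar\rho(\lambda_N)=\rho(\lambda_N)\}\longrightarrow
\begin{cases}1&\text{if }\lambda_NN^{-2/k}\to\infty,\\ 0&\text{if }\lambda_NN^{-2/k}\to0.\end{cases}
\]
\end{cor}

\section{Distributional Robustness with Trajectory Ambiguity Sets}

We now replace the penalty by a constraint. Let $J_\infty:=J_\infty^0$ and
\[
\mathcal B_\theta:=\Big\{\mu\ \Big|\ \limsup_{T\to\infty}\tfrac1TW_2(\mu_{[T]},\nu^{\otimes T})^2\le\theta^2\Big\},\qquad
U(\theta):=\inf_{\pi\in\Pi}\sup_{\mu\in\mathcal B_\theta}J_\infty(\pi,\mu).
\]
Coupling stage by stage shows that $\mathcal B_\theta$ contains every law whose conditional distributions all lie within $\theta$ of $\nu$.
For such stagewise ambiguity, \cite[Theorem 7]{KY} gives the guaranteed-cost bound $\lambda\theta^2+\rho(\lambda)$.

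Since $\lambda(w_t^\xi-\hat w_t)=\ell(x_t^\xi,u_t^\xi)+G_0\xi_t$, the stagewise opponent uses the radius $\theta(\lambda)$ given by
\begin{equation}\label{radius}
\theta(\lambda)^2:=\lim_{t\to\infty}\E\|w_t^\xi-\hat w_t\|^2
=\frac1{\lambda^2}\Big[\|\bar\ell\|^2+\sum_{j\ge0}\tr(G_j\Sigma G_j^\top)\Big],
\end{equation}
where $\bar\ell:=\lim_t\E\,\ell(x_t^\xi,u_t^\xi)$.

\begin{theorem}[Exactness of the guaranteed cost]\label{thm:ball}
\leavevmode
\begin{enumerate}[(a)]
\item Under the hypotheses of Theorem~\ref{thm:fin}, let $T\theta^2:=\sum_{t<T}\E\|w_t^\xi-\hat w_t\|^2$.
Then $(\pi^\sharp,\mu^\star)$ is a saddle point of $J_T$ over $\Pi$ and the ball $W_2(\mu,\bigotimes_t\nu_t)^2\le T\theta^2$.
The value is $\lambda T\theta^2+V_0(\bm x)$.
\item Suppose that Assumption~\ref{a2} holds, $\alpha+4\beta\le1$ and $\theta=\theta(\lambda)$.
Then $(\pi^\sharp,\mu^\star)$ is a saddle point of $J_\infty$ over $\Pi\times\mathcal B_\theta$, and
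\[
U(\theta)=\lambda\theta^2+\rho(\lambda)=\min_{\lambda'}\,[\lambda'\theta^2+\rho(\lambda')],
\]
where $\lambda'$ ranges over the penalties that satisfy Assumption~\ref{a2}.
\item Under the hypotheses of Theorem~\ref{thm:large}, part (b) applies to every sufficiently small $\theta>0$.
\end{enumerate}
\end{theorem}

\section{Relations to Affine Control}

Let $\bar\rho_{\rm aff}$ and $U_{\rm aff}$ be the values obtained by restricting $\Pi$ to affine policies.
These policies may be time-varying and have unlimited memory.
Put $Z_j:=\Xi^\top P\bar A^j\Xi$ and $\omega(\lambda):=\sum_{j\ge1}\tr(D^{-1}Z_j^\top\Sigma Z_j)$.
Under Assumption~\ref{a3}, define
\[
\gamma_0:=\lim_{\lambda\to\infty}\lambda^2\theta(\lambda)^2>0,\qquad
\gamma_1:=\lim_{\lambda\to\infty}\lambda\omega(\lambda)=\sum_{j\ge1}\tr\big[(G_j^\infty)^\top\Sigma G_j^\infty\big].
\]
Positivity of $\gamma_0$ follows from~\eqref{radius} and $G_0^\infty\succ0$.
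If $\Sigma\succ0$, then $\gamma_1>0$ unless $G_j^\infty=0$ for every $j\ge1$.

\begin{theorem}\label{thm:affine}
\leavevmode
\begin{enumerate}[(a)]
\item Under Assumption~\ref{a2}, $\sup_\mu J_\infty^\lambda(\pi^\star,\mu)=\rho+\omega$.
Hence $\rho\le\bar\rho\le\bar\rho_{\rm aff}\le\rho+\omega$.
\item Under Assumption~\ref{a3} with $\Sigma\succ0$, we have $\lambda(\bar\rho_{\rm aff}-\rho)\to\gamma_1$ as $\lambda\to\infty$.
\item If, in addition, $\nu$ has a density that is $C^1$ and positive on an open set of full $\nu$-measure, then $\lambda(\bar\rho-\rho)\to\gamma_1$.
\end{enumerate}
\end{theorem}

Under a smooth density, therefore, no policy removes any of the first-order loss of $\pi^\star$.
In the setting of Theorem~\ref{thm:large}, $\pi^\sharp$ removes the entire loss.

\begin{cor}\label{cor:slope}
Under the hypotheses of Theorem~\ref{thm:large} with $\Sigma\succ0$, as $\theta\downarrow0$,
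\[
U(\theta)=\rho^\infty+2\theta\sqrt{\gamma_0}+o(\theta),\qquad
U_{\rm aff}(\theta)=\rho^\infty+2\theta\sqrt{\gamma_0+\gamma_1}+o(\theta).
\]
\end{cor}

The two slopes have the form of the known sensitivities for adapted~\cite{BW} and classical~\cite{BDOW} Wasserstein balls, respectively.
The new point is that the best policy achieves the adapted slope over the classical ball.

\section{Numerical Example}

Let $A=B=\Xi=R=1$, $Q=3/5$, $\nu=(\delta_{-1}+\delta_1)/2$ and $\lambda=6$. Then
\[
P=\tfrac65,\quad D=\tfrac{24}5,\quad S=\bar B=\tfrac54,\quad K=-\tfrac35,\quad \bar A=\tfrac12,\quad H=\tfrac52,\quad G_j=\tfrac32\,2^{-j},\quad\rho=\tfrac32 .
\]
The only hedge is $v_t=-\frac25e_{t-1}$, so $\alpha=1/12$.
Formula~\eqref{betainf} gives $\beta=1/5$.
Thus $\alpha+4\beta=53/60$, and an optimal policy is
\[
u_t=-\tfrac35x_t-\tfrac25e_{t-1},\qquad
e_t=o_t-\tfrac54\operatorname{sign}(o_t),\qquad o_t:=w_t-\tfrac14(x_t+u_t),
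\]
where $e_{-1}:=0$ and $\operatorname{sign}(0):=-1$.
By Theorem~\ref{thm:ball}, the same policy is optimal over the ball of radius $1/\sqrt{12}\approx0.289$, with worst-case cost exactly $2$.
The nominal optimal cost is about $1.131$, so this radius is far from negligible.

Table~\ref{tab} compares the penalized costs.
Its last entry follows from $\omega=1/10$.
For the middle entry, apply Lemma~\ref{lem:block} of the appendix with $\tau=2$, obtaining $\zeta$ by rotating $(\xi_0,\xi_1)$ through an angle $\vartheta$.
The coordinates of $\zeta$ are uncorrelated, so the gain against every affine policy is at least
$\frac12\max_\vartheta[\frac32\sin\vartheta-30(1-\cos\vartheta)]>0.018$.

\begin{table}[ht]
\caption{Worst-case penalized average cost against an opponent with foresight.}\label{tab}
\centering
\begin{tabular}{l|ccc}
\hline
Policy & $\pi^\sharp$ & any affine policy & $\pi^\star$ of~\cite{KY}\\
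\hline
$\sup_\mu J_\infty^\lambda$ & $1.5$ & $>1.518$ & $1.6$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

We have shown that the stagewise Riccati value remains the minimax value against an opponent with foresight whenever $\alpha+4\beta\le1$.
This yields an exact finite-order solution for small trajectory balls around an i.i.d.\ empirical model under Assumptions~\ref{a3} and~\ref{a4}.
In the average-cost problem, the condition is necessary up to an absolute constant.
The range $\max\{\alpha,\beta\}\le1<\alpha+4\beta$ is not decided here.
The exact value when foresight does pay, and the case of noisy state measurements, are also left open.

\appendix
\section{Proofs}

In all lower bounds we may assume that the inputs are square integrable, since otherwise the cost is infinite.

\subsection{Proof of Lemma~\ref{lem:id}}

\begin{proof}
The function of $w$ maximized in~\eqref{bellman} is quadratic, with Hessian $-2D_t$ and maximizer $w_t^\star$.
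Substituting $w_t^\star$ and using $\lambda(S_t-I)=G_{t,t}$, we find that its maximum is
\[
\Psi_t(x,u)+2\xi_t^\top\ell_t(x,u)+\|\xi_t\|_{G_{t,t}}^2,\qquad
\Psi_t:=V_{t+1}(Ax+Bu+\Xi\bar w_t)+\|\ell_t/\lambda\|_{D_t}^2 .
\]
The quadratic part of $\Psi_t$ is $\|Ax+Bu\|_{P_{t+1}\Theta_t}^2$.
The function of $u$ minimized in~\eqref{bellman} is $\|x\|_Q^2+\|u\|_R^2+\Psi_t+\tr(G_{t,t}\Sigma_t)$, and its Hessian is $2H_t$.
Completing both squares gives
\begin{equation}\label{step}
\begin{split}
&\|x_t\|_Q^2+\|u_t\|_R^2-\lambda\|w_t-\bar w_t-\xi_t\|^2+V_{t+1}(x_{t+1})-V_t(x_t)\\
&\quad=\|v_t\|_{H_t}^2-\|w_t-w_t^\star(x_t,u_t,\xi_t)\|_{D_t}^2+2\xi_t^\top\ell_t(x_t,u_t)+\|\xi_t\|_{G_{t,t}}^2-\tr(G_{t,t}\Sigma_t).
\end{split}
\end{equation}

(a) We have $w_t-w_t^\star(x_t,u_t,\xi_t)=e_t+S_t\delta_t$ and
$x_{t+1}^\zeta-x_{t+1}^\xi=\bar A_t(x_t^\zeta-x_t^\xi)+\Xi S_t\delta_t$. Hence
\[
\ell_t(x_t,u_t)=\ell_t(x_t^\xi,u_t^\xi)+\sum_{s<t}G_{t,s}\delta_s+\eta_t .
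\]
Substitute these expressions in~\eqref{step} and sum over $t$.

(b) Equation~\eqref{step} is a polynomial identity in $(x_t,u_t,w_t,\xi_t)$.
Evaluate its homogeneous part of degree two at $(x_t-x_t',u_t-u_t',0,0)$ and sum over $t$.

(c) If $w=w^\zeta$, then $e_t=-\eta_t/\lambda$. Since $D_tS_t=\lambda I$,
\[
\|e_t+S_t\delta_t\|_{D_t}^2=\|e_t\|_{D_t}^2-2\delta_t^\top\eta_t+\lambda\|\delta_t\|_{S_t}^2 .
\]
Now combine (a) with (b) for $u'=u^\zeta$, for which $v'=0$ and $e'=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fin}}

\begin{proof}
Fix any $w$ and any $\xi\in\prod_t\Omega_t$, and run $\pi^\sharp$.
Put $\tilde e_t:=e_t+S_t\delta_t=w_t-w_t^\star(x_t,u_t,\xi_t)$.
The choice of $\zeta_t$ gives $\|e_t\|_{D_t}\le\|\tilde e_t\|_{D_t}$, and therefore
\[
\lambda\|\delta_t\|_{S_t}^2=\|\tilde e_t-e_t\|_{D_t}^2\le4\|\tilde e_t\|_{D_t}^2 .
\]
By~\eqref{beta}, $2\delta_t^\top f_t(\xi)\le4\beta_T\|\tilde e_t\|_{D_t}^2$.
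By~\eqref{level}, $\sum_t\|v_t\|_{H_t}^2\le(1-4\beta_T)\sum_t\|\tilde e_t\|_{D_t}^2$.
Moreover, $\xi_t^\top\eta_t=0$ because $\Omega_t$ lies in the range of $\Sigma_t$.
Lemma~\ref{lem:id}(a) now yields
\begin{equation}\label{pathwise}
\mathcal L_T\le\psi(\xi).
\end{equation}
Integrating under an optimal coupling of $\mu$ and the nominal law proves the first inequality.

For the second, apply Lemma~\ref{lem:id}(c) with $\zeta=\xi$.
Under any policy, $\eta_t$ is a function of $\xi_0,\dots,\xi_{t-1}$, so $\E\xi_t^\top\eta_t=0$. Thus
\begin{equation}\label{lower}
J_T(\pi,\mu^\star)\ge V_0(\bm x)+\lambda\sum_{t<T}\E\|w_t^\xi-\hat w_t\|^2 .
\end{equation}
The last sum is at least $W_2(\mu^\star,\bigotimes_t\nu_t)^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:matched}}

\begin{proof}
Write $v_t=-\Gamma c_t$ with $c_t:=M_t^{-1}\Xi^\top P_{t+1}(A+BK_t)y_t$, and let $z_t:=(A+BK_t)y_t-\Xi c_t$.
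Then $\Xi^\top P_{t+1}z_t=0$.
It follows that $\Theta_tz_t=z_t$, $\eta_t=0$ and $y_{t+1}=z_t+\Xi e_t$.
In particular, the rule is a hedge.
The quadratic part of~\eqref{bellman} gives $P_t\succeq(A+BK_t)^\top P_{t+1}\Theta_t(A+BK_t)$. Hence
\[
\|y_t\|_{P_t}^2\ge\|z_t\|_{P_{t+1}}^2+\|c_t\|_{G_{t,t}}^2,\qquad
\|y_{t+1}\|_{P_{t+1}}^2=\|z_t\|_{P_{t+1}}^2+\|e_t\|_{M_t}^2 .
\]
Telescoping gives $\sum_t\|c_t\|_{G_{t,t}}^2\le\sum_t\|e_t\|_{M_t}^2$.
The bound follows from $\Gamma^\top H_t\Gamma=\Gamma^\top R\Gamma+G_{t,t}$ and $M_t=G_{t,t}D_t/\lambda\preceq\|G_{t,t}\|D_t/\lambda$, where $G_{t,t}$ and $D_t$ commute.
\end{proof}

\subsection{Lower Bounds on the Average Cost}

Assumption~\ref{a2} is in force in this subsection.
Choose $O$ such that $A+OQ^{1/2}$ is stable, and write $x_{t+1}=(A+OQ^{1/2})x_t-OQ^{1/2}x_t+Bu_t+\Xi w_t$.
By Young's convolution inequality, every trajectory satisfies
\begin{equation}\label{obs}
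\sum_{t\le T}\|x_t\|^2\le c_0\Big(\|x_0\|^2+C_T+\sum_{t<T}\|w_t\|^2\Big),
\end{equation}
where $c_0$ does not depend on $T$ or $\lambda$.

Let $w$ be a process defined jointly with $\hat w$, with $\sup_t\E\|w_t\|^2<\infty$.
We say that $w$ \emph{gains} $g$ against $\pi$ if
\[
\liminf_{T\to\infty}\frac1T\E\Big[C_T-\lambda\sum_{t<T}\|w_t-\hat w_t\|^2\Big]\ge\rho+g .
\]
Its law $\mu$ then satisfies $J_\infty^\lambda(\pi,\mu)\ge\rho+g$.

\begin{lemma}\label{lem:terminal}
If $\E\mathcal L_T\ge h(\bm x)+T(\rho+g)$ for all multiples $T$ of some $\tau\ge1$, then $w$ gains $g$ against $\pi$.
\end{lemma}

\begin{proof}
Let $b:=\sup_t\E\|w_t-\hat w_t\|^2$.
We need only consider large $T$ with $\E C_T\le T(\rho+g+\lambda b)$.
For these, \eqref{obs} gives $\sum_{t\le T}\E\|x_t\|^2=O(T)$.
Some multiple $T'$ of $\tau$ in $[T-\sqrt T,T]$ therefore has $\E h(x_{T'})=O(\sqrt T)$.
Since $C_T\ge C_{T'}$, the expectation in the definition of gain is at least
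\[
\E\mathcal L_{T'}-\E h(x_{T'})-\lambda b\sqrt T\ge T(\rho+g)-O(\sqrt T).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:block}
Let $(\zeta_0,\dots,\zeta_{\tau-1})$ be square integrable and defined jointly with $(\xi_0,\dots,\xi_{\tau-1})$.
Repeat this pair independently on consecutive blocks of length $\tau$.
Let $\hat\zeta_s:=\E[\zeta_s\mid\zeta_0,\dots,\zeta_{s-1}]$.
Then, against every policy, $w^\zeta$ gains
\begin{equation}\label{gain}
g=\frac1\tau\sum_{s<\tau}\E\big[2\delta_s^\top f_s(\xi)-\lambda\|\delta_s\|_S^2-c_1\|\hat\zeta_s\|^2\big],
\end{equation}
where $f_s$ is computed with horizon $\tau$.
The constant $c_1>0$ does not depend on $\tau$ or $\zeta$, and it stays bounded as $\lambda\to\infty$ under Assumption~\ref{a3}.
Against affine policies, $\hat\zeta_s$ may be replaced by the best affine predictor of $\zeta_s$ from $\zeta_0,\dots,\zeta_{s-1}$.
\end{lemma}

\begin{proof}
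The second moments of $w_t^\zeta$ are bounded because $\bar A$ is stable.
Apply Lemma~\ref{lem:id}(c) with $T$ a multiple of $\tau$.
Samples from later blocks are centered and independent of $\delta_s$, so they do not contribute to $\E\delta_s^\top f_s$.

Next, $\eta_t=S\Xi^\top P[Ay_t+B(u_t-u_t^\zeta)]$.
Applying~\eqref{obs} to the difference of the two trajectories gives $\sum_{t<T}\|\eta_t\|^2\le c_1q(u-u^\zeta)$, with $c_1$ as stated.
Finally, $\eta_t$ is a function of $\zeta_0,\dots,\zeta_{t-1}$, and it is affine if the policy is affine.
By independence of the blocks,
\[
2\E\zeta_t^\top\eta_t=2\E\hat\zeta_t^\top\eta_t\ge-c_1\E\|\hat\zeta_t\|^2-\E\|\eta_t\|^2/c_1 .
\]
The hypothesis of Lemma~\ref{lem:terminal} follows.
\end{proof}

Suppose that the law of the block $\zeta$ has a density $p$ with respect to that of the block $\xi$, and that $|p-1|\le\varepsilon\le1/2$.
By Bayes' formula, $\hat\zeta_s$ equals $\E[\xi_s(p(\xi)-1)\mid\xi_{<s}]/\E[p(\xi)\mid\xi_{<s}]$ evaluated at $\xi_{<s}=\zeta_{<s}$. Therefore
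\begin{equation}\label{leak}
\|\hat\zeta_s\|\le2\varepsilon\,\E\|\xi_0\|.
\end{equation}

We need one more identity. With $Y_j:=\Xi^\top P\bar A^j\bar B$ and $Z_j=\Xi^\top P\bar A^j\Xi$, define
\[
a_s(\xi):=\sum_{t=s+1}^{T-1}Z_{t-s}^\top\xi_t,\qquad b_s(\xi):=\sum_{t=s}^{T-1}Y_{t-s}^\top\xi_t .
\]
By~\eqref{err}, $\eta_t=\sum_{s\le t}Y_{t-s}v_s+\sum_{s<t}Z_{t-s}e_s$.
Thus Lemma~\ref{lem:id}(a) with $\zeta=\xi$ reads
\begin{equation}\label{adjoint}
\mathcal L_T=\psi(\xi)+\sum_{s<T}\big[\|v_s\|_H^2+2b_s^\top v_s-\|e_s\|_D^2+2a_s^\top e_s\big].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:inf}}

We use the following theorem of Leech~\cite{Leech}; see also~\cite{RR}.
Let $\mathsf Y$ and $\mathsf Z$ be bounded analytic matrix functions on the unit disc with the same number of rows.
Let $\mathcal T_{\mathsf Y}$ and $\mathcal T_{\mathsf Z}$ be their block lower-triangular Toeplitz operators on one-sided $\ell_2$ spaces.
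There is an analytic $\mathsf X$ with $\mathsf Y\mathsf X=\mathsf Z$ and $\sup_{|z|<1}\|\mathsf X(z)\|\le1$ if and only if $\mathcal T_{\mathsf Y}\mathcal T_{\mathsf Y}^*\succeq\mathcal T_{\mathsf Z}\mathcal T_{\mathsf Z}^*$.

\begin{proof}
Lemma~\ref{lem:block} with $\zeta=\xi$ shows that $w^\xi$ gains $0$ against every policy.
This is the first assertion.
Under the hypothesis of (a), inequality~\eqref{pathwise} holds for every $T$. It gives
\begin{equation}\label{upper}
\E^{\pi^\sharp,\mu}C_T\le T\rho+\lambda W_2(\mu_{[T]},\nu^{\otimes T})^2+h(\bm x)-\min h ,
\end{equation}
which proves (a). We treat the two cases of (b) separately.

\emph{The case $\beta>1$.}
There are $\tau$, $z\in\Omega$ and $\xi'\in\Omega^\tau$ such that
\[
2(z-\xi_0')^\top f_0(\xi')-\lambda\|z-\xi_0'\|_S^2>0 .
\]
By continuity, the left side is at least some $b>0$ on a product $\mathcal N\times\mathcal N'$ of bounded neighborhoods of $z$ and $\xi'$.
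Both neighborhoods have positive nominal probability.
If the block $\xi$ lies in $\mathcal N'$, then with probability $\varepsilon$ let $\zeta_0$ be a fresh sample conditioned to lie in $\mathcal N$.
In all other cases and coordinates, let $\zeta=\xi$.
The density of $\zeta$ relative to the law of $\xi$ lies between $1-\varepsilon$ and $1+\varepsilon/\Pr\{\xi_0\in\mathcal N\}$.
By~\eqref{gain} and~\eqref{leak},
\[
\tau g\ge\varepsilon b\Pr\{\xi\in\mathcal N'\}-O(\varepsilon^2),
\]
which is positive for small $\varepsilon$.

\emph{The case $\alpha>1$.}
We first find a forecast that favors the opponent. Let
\[
\mathsf Y(z):=\sum_{j\ge0}\Sigma Y_jH^{-1/2}z^j,\qquad \mathsf Z(z):=\sum_{j\ge0}\Sigma Z_{j+1}D^{-1/2}z^j .
\]
Suppose that $\mathsf Y\mathsf X=\mathsf Z$ had a contractive analytic solution.
Averaging it with $\overline{\mathsf X(\bar z)}$ would make its coefficients real.
Then $\sum_{j\ge1}X_jz^j:=-zH^{-1/2}\mathsf X(z)D^{1/2}$ would define a hedge of level at most one.
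Hence Leech's operator inequality fails.
By continuity, it fails at a real, finitely supported vector.
Index the entries of that vector from $1$ and multiply them by $\Sigma$.
This gives $p_1,\dots,p_{\tau-1}$ in the range of $\Sigma$ such that, with horizon $\tau$,
\begin{equation}\label{forecast}
\sum_{s=1}^{\tau-1}\big[\|a_{s-1}(p)\|_{D^{-1}}^2-\|b_s(p)\|_{H^{-1}}^2\big]>0 .
\end{equation}

Next we construct a signal that carries this forecast.
As $\varphi$ ranges over the bounded scalar functions with $\E\varphi(\xi_0)=0$, the vectors $\E[\xi_0\varphi(\xi_0)]$ form a subspace whose orthogonal complement is $\ker\Sigma$.
Choose such functions $\varphi_t$ with $\E[\xi_0\varphi_t(\xi_0)]=p_t$.
For small $\varepsilon$, draw a sign $\sigma$ with
\[
\Pr\{\sigma=\pm1\mid\xi\}=\frac12\Big(1\pm\varepsilon\sum_{t=1}^{\tau-1}\varphi_t(\xi_t)\Big),
\]
and do the same independently on each block of length $\tau$.
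Let $\mathcal F_s$ be generated by $\xi_0,\dots,\xi_{s-1}$ and the signs of all blocks that begin strictly before $s$.
For $1\le s\le t<\tau$, Bayes' formula gives
\[
\E[\xi_t\mid\mathcal F_s]=\kappa_sp_t,\qquad
\kappa_s:=\frac{\varepsilon\sigma}{1+\varepsilon\sigma\sum_{1\le i<s}\varphi_i(\xi_i)} .
\]
Samples in blocks that begin at $s$ or later have conditional mean zero.

For $T$ a multiple of $\tau$, put $e_s^\circ:=D^{-1}\E[a_s\mid\mathcal F_{s+1}]$ and $v_s^\circ:=-H^{-1}\E[b_s\mid\mathcal F_s]$.
These variables are bounded and do not depend on $T$.
In the first block, $v_0^\circ=0$, $e_{\tau-1}^\circ=0$, and
\[
De_{s-1}^\circ=\kappa_sa_{s-1}(p),\qquad Hv_s^\circ=-\kappa_sb_s(p)\qquad(1\le s<\tau).
\]
Since $\kappa_s^2=\varepsilon^2(1+O(\varepsilon))$ uniformly, \eqref{forecast} shows that, for small $\varepsilon$,
\[
g:=\frac1\tau\sum_{s<\tau}\E\big[\|e_s^\circ\|_D^2-\|v_s^\circ\|_H^2\big]>0 .
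\]

Let $(x^\circ,u^\circ,w^\circ)$ be the trajectory whose deviations~\eqref{dev}, with $\zeta=\xi$, are $(v^\circ,e^\circ)$.
The variable $w_s^\circ$ is $\mathcal F_{s+1}$-measurable, and its second moment is bounded in $s$.
Play the process $w^\circ$ against an arbitrary policy.
The resulting $v_s$ is $\mathcal F_s$-measurable, and $e_s$ is $\mathcal F_{s+1}$-measurable.
Conditioning in~\eqref{adjoint} and completing squares gives
\[
\E\mathcal L_T=h(\bm x)+T(\rho+g)+\E\sum_{s<T}\big[\|v_s-v_s^\circ\|_H^2-\|e_s-e_s^\circ\|_D^2\big].
\]
The last sum is nonnegative by Lemma~\ref{lem:id}(b).
By Lemma~\ref{lem:terminal}, $w^\circ$ gains $g$ against every policy.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:generic}}

\begin{proof}
(a) If $\Phi\succeq0$, then $\ker B^\top\subset\ker\Xi^\top$, so $\Xi=B\Gamma$ for some $\Gamma$.
Given such a $\Gamma$, the matrix $\Lambda B\Gamma E=E^\top\Xi^\top P^\infty\Xi E$ is positive definite.
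Hence $\rank(\Lambda B)=d$. Let
\[
F:=K^\infty-\Gamma E(\Lambda\Xi E)^{-1}\Lambda\bar A^\infty .
\]
Then $A+BF$ is $\bar A^\infty$ followed by the $P^\infty$-orthogonal projection onto $\ker\Lambda$.
Both maps are nonexpansive in the $P^\infty$-norm.
If $(A+BF)x=zx$ with $|z|\ge1$, the projection preserves the norm of $\bar A^\infty x$ and so fixes it.
Then $\bar A^\infty x=zx$, and $x=0$ by stability.

(b) The matrix $P^\infty$ does not depend on $\Xi$, so $\Xi\mapsto\Lambda$ is linear and onto $\R^{d\times n}$.
It suffices to treat almost every $\Lambda$, and we may assume $\rank(\Lambda B)=d$.
Let $F_0:=-(\Lambda B)^+\Lambda A$ and $N_0:=I-(\Lambda B)^+\Lambda B$, where $+$ denotes the pseudoinverse.
Every $F=F_0+N_0F_1$ satisfies $\Lambda(A+BF)=0$.

Suppose that none of these gains is stabilizing.
The Hautus test gives $|z|\ge1$ and $p\in\mathbb C^n\setminus\{0\}$ with $p^\top(A+BF_0)=zp^\top$ and $p^\top BN_0=0$.
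With $c^\top:=p^\top B(\Lambda B)^+$ and $\tilde p^\top:=p^\top-c^\top\Lambda$, these equations become
\[
\tilde p^\top B=0,\qquad (zc)^\top\Lambda=\tilde p^\top(A-zI).
\]
Stabilizability of $(A,B)$ forces $c\ne0$.
Rescale so that one coordinate of $zc$ equals one.
The corresponding row of $\Lambda$ is then a polynomial in the other rows, the other coordinates of $zc$, the number $z$, and the vector $\tilde p\in\ker B^\top$.
The number of these complex parameters is
\[
n(d-1)+(d-1)+1+(n-\rank B)<nd .
\]
All such $\Lambda$ therefore lie in a proper algebraic subset of $\mathbb C^{d\times n}$, whose real points form a null set.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}

\begin{proof}
Let $\Lambda_\lambda:=E^\top S\Xi^\top P$, which tends to $\Lambda$.
For large $\lambda$, the matrix $\Lambda_\lambda B$ has rank $d$. Define
\[
F_\lambda:=F-(\Lambda_\lambda B)^+\Lambda_\lambda(A+BF).
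\]
Then $F_\lambda\to F$ and $\Lambda_\lambda(A+BF_\lambda)=0$, so $v_t=(F_\lambda-K)y_t$ is a hedge.
Under this hedge, $y_{t+1}=\Theta(A+BF_\lambda)y_t+\Xi e_t$.
The transition matrix tends to the stable matrix $A+BF$.
The $\ell_2$-gain from $e$ to $v$ is therefore bounded as $\lambda\to\infty$.
Since $H$ is bounded and $D=\lambda I-O(1)$, the level is $O(1/\lambda)$.

Let $\Delta$ be the least distance between two points of $\Omega$, and let $\varrho:=\max_{z\in\Omega}\|z\|$.
From~\eqref{betainf} and $S\succeq I$,
\begin{equation}\label{betaup}
\beta\le\frac{2\varrho}{\lambda\Delta}\sum_{j\ge1}\|G_j\| .
\end{equation}
The sum is bounded as $\lambda\to\infty$.
For large $\lambda$, the level of our hedge is thus at most $1-4\beta$, and Theorem~\ref{thm:inf}(a) applies.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:random}}

\begin{proof}
The hedge constructed with $E=I$ works for every dataset, so $\alpha=O(1/\lambda_N)$ uniformly in the data.
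For $y\ne0$, let $\bar z:=\max_{z\in\Omega}z^\top y$.
Expanding $\E[(\bar z-\xi_0^\top y)(\xi_0^\top y+\varrho\|y\|)]\ge0$ gives $\bar z\ge\lambda_{\min}(\Sigma)\|y\|/\varrho$.
Keeping only $j=1$ and the closest pair in~\eqref{betainf}, we obtain
\[
\beta\ge\frac{2\lambda_{\min}(\Sigma)\,\sigma_{\min}(G_1)}{\varrho\,\|S\|\,\lambda\Delta}.
\]
The radius $\varrho$ is bounded, and $\Sigma$ converges almost surely to a positive definite matrix.
Together with~\eqref{betaup}, this shows that $\beta\lambda_N\Delta$ lies between two positive constants with probability tending to one.

A union bound gives $\Pr\{\Delta\le\varepsilon\}=O(N^2\varepsilon^k)$.
For the other direction, let $\varepsilon\le1$ and partition the support into $J=O(\varepsilon^{-k})$ cells of diameter at most $\varepsilon$.
By Maclaurin's inequality, the probability that all draws fall in different cells is largest when the cells are equally likely.
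Hence $\Pr\{\Delta>\varepsilon\}\le\exp(-N(N-1)/(2J))$.
Take $\varepsilon$ to be suitable constant multiples of $1/\lambda_N$, and apply the two parts of Theorem~\ref{thm:inf}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}

\begin{proof}
(a) The law $\mu^\star$ belongs to the ball.
Theorem~\ref{thm:fin} gives the upper bound, and~\eqref{lower} gives the lower bound.

(b) By~\eqref{upper}, $J_\infty(\pi^\sharp,\mu)\le\rho+\lambda\theta^2$ on $\mathcal B_\theta$.
Also, $\mu^\star\in\mathcal B_\theta$.
Since $w^\xi$ gains $0$, we have $J_\infty(\pi,\mu^\star)\ge\rho+\lambda\theta^2$ for every $\pi$.

Now play this same process against the policy $\pi^\star$ of another penalty $\lambda'$.
Apply Lemma~\ref{lem:id}(a) for $\lambda'$, with $\zeta=\xi$ and $v=0$.
Again $\eta_t$ depends only on earlier samples, so the average cost is at most $\rho(\lambda')+\lambda'\theta^2$. Hence
\begin{equation}\label{subgrad}
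\rho(\lambda)+\lambda\theta(\lambda)^2\le\rho(\lambda')+\lambda'\theta(\lambda)^2 .
\end{equation}
This inequality does not require $\alpha+4\beta\le1$.

(c) By~\eqref{radius}, $\theta(\lambda)$ is continuous and positive for large $\lambda$, and it tends to zero.
Apply Theorem~\ref{thm:large} and the intermediate value theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:affine}}

\begin{proof}
(a) Under $\pi^\star$ we have $v=0$, so~\eqref{adjoint} gives $\mathcal L_T\le\psi(\xi)+\sum_s\|a_s\|_{D^{-1}}^2$.
Since $\E\|a_s\|_{D^{-1}}^2\le\omega$, the upper bound follows.
Conversely, choose $w$ so that $e_s=D^{-1}a_s$, with the sum defining $a_s$ stopped at the end of the current block of length $\tau$.
By~\eqref{adjoint} and Lemma~\ref{lem:terminal}, this process gains
$\sum_{j=1}^{\tau-1}(1-j/\tau)\tr(D^{-1}Z_j^\top\Sigma Z_j)$ against $\pi^\star$.
Let $\tau\to\infty$.

(b) By (a), only a lower bound is needed.
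Fix $\tau$, and let $f^\infty=(f_s^\infty)_{s<\tau}$ be the limit of $(f_s)_{s<\tau}$ as $\lambda\to\infty$.
Apply Lemma~\ref{lem:block} with $\zeta=\xi+f^\infty(\xi)/\lambda$.
This block is centered and has covariance $I_\tau\otimes\Sigma+O(1/\lambda)$.
Since $\Sigma\succ0$, its affine predictors satisfy $\E\|\hat\zeta_s\|^2=O(\lambda^{-2})$.
Thus $\lambda g\to\gamma_{1,\tau}:=\E\|f^\infty(\xi)\|^2/\tau$.
Finally, $\gamma_{1,\tau}\to\gamma_1$ as $\tau\to\infty$.

(c) The block $\xi$ has a positive $C^1$ density on an open set $\mathcal O\subset\R^{k\tau}$ of full probability.
Let $\chi$ be a smooth vector field with compact support in $\mathcal O$, and set $\zeta=\xi+\chi(\xi)/\lambda$.
For large $\lambda$, this map is a diffeomorphism that equals the identity off the support of $\chi$.
By the change of variables formula, the relative density of $\zeta$ is $1+O(1/\lambda)$ uniformly.
Then~\eqref{gain} and~\eqref{leak} give a gain $g$ against all policies, with
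\[
\lambda g\to\gamma_{1,\tau}-\frac1\tau\E\|\chi(\xi)-f^\infty(\xi)\|^2 .
\]
Such fields $\chi$ are dense in $L^2$ of the law of $\xi$.
Let $\chi\to f^\infty$ and then $\tau\to\infty$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:slope}}

\begin{proof}
Since $\rho$ is smooth for large $\lambda$, \eqref{subgrad} gives $\rho'(\lambda)=-\theta(\lambda)^2$.
Integrating, we get $\rho=\rho^\infty+\gamma_0/\lambda+o(1/\lambda)$.
The first expansion follows from Theorem~\ref{thm:ball} and $\theta(\lambda)\sim\sqrt{\gamma_0}/\lambda$.
Theorem~\ref{thm:affine}(a) gives $U_{\rm aff}(\theta)\le\rho+\omega+\lambda\theta^2$.
Taking $\lambda=\sqrt{\gamma_0+\gamma_1}/\theta$ proves the upper half of the second expansion.

For the lower half, use the process $w^\zeta$ from the proof of Theorem~\ref{thm:affine}(b). It satisfies
\[
\lambda(w_t^\zeta-\hat w_t)=\lambda(w_t^\xi-\hat w_t)+\lambda\delta_t+\sum_{s\le t}G_{t-s}\delta_s .
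\]
The last sum is $O(1/\lambda)$ in $L^2$, uniformly in $t$.
The first two terms are orthogonal, because $\lambda\delta_t$ is a centered function of the samples after $t$.
Put $\gamma:=\gamma_0+\gamma_{1,\tau}$.
Both the lower and the upper time averages of $\lambda^2\E\|w_t^\zeta-\hat w_t\|^2$ are then $\gamma+o(1)$.

Fix $\varepsilon>0$ and take $\lambda=(1+\varepsilon)\sqrt\gamma/\theta$.
For small $\theta$, the law of $w^\zeta$ lies in $\mathcal B_\theta$.
Under this law, every affine policy has average cost at least
\[
\rho+g+\frac{\gamma+o(1)}\lambda=\rho^\infty+\frac{2\theta\sqrt\gamma}{1+\varepsilon}+o(\theta).
\]
Let $\varepsilon\downarrow0$ and $\tau\to\infty$.
\end{proof}

\end{document}
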